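# The Optimal Number Of Batches For Reinforcement Learning With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that queries a discounted Markov decision process (MDP) in batches must fix each batch before seeing any of its answers. With $d$-dimensional realizable linear features, one batch forces exponentially many queries. Johnson, Pike-Burke and Rebeschini showed that polynomially many queries require $\Omega(\log\log d)$ batches, and left open whether this is tight. We show that it is not, and determine the answer. For a fixed discount factor $\alpha$ and a budget of $n$ queries, $2d^3\le n\le e^d$, the optimal number of batches is
$$\frac{\ln (d/\ln n)}{2\ln(1/\alpha)}$$
up to an additive constant. This holds both for policy evaluation and for best-policy identification. The leading term is the lookahead depth at which discounting overcomes the error amplification of least squares, a mechanism that Winnicki and Srikant used to stabilize policy iteration. We attain the same leading term with noisy samples, arbitrary action sets, and zero-sum Markov games.

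## 1 Introduction

In many applications of reinforcement learning (RL), experiments can run in parallel but are slow to redesign. The number of rounds of data collection is then a resource separate from the number of samples. We study how many rounds are needed when action-value functions are linear in $d$ known features.

Zanette (2021) showed that a learner with one batch needs exponentially many queries, even when each query returns an exact reward and transition law. Johnson et al. (2024) introduced the $K$-batch version of this model. They proved that polynomially many queries require $K=\Omega(\log\log d)$, and gave a fully adaptive policy evaluation method with $d$ batches. They left open whether $\log\log d$ is the right order.

Our starting point is a paper on a different subject. Winnicki and Srikant (2023) prove that naive policy iteration for Markov games converges when it uses enough lookahead. Their proof relies on contraction instead of monotone improvement. With function approximation, the sup-norm amplification of the least-squares step is multiplied by $\alpha$ raised to the depth of the lookahead and rollout. Enough depth therefore cancels it.

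We read this as a statement about adaptivity. One batch of queries exposes one more level of lookahead, and an optimal experimental design has amplification $\sqrt d$. This suggests a threshold at $\alpha^K\sqrt d\approx1$. We prove that this threshold can be reached without building the lookahead tree, and that no other use of polynomially many queries improves its leading term.

### 1.1 Main Contributions

**The Batch Threshold** For fixed $\alpha$, Theorem 1 determines the optimal number of batches up to an additive constant. The lower bound is exponentially larger than the previous one and holds for randomized learners. The matching learner is deterministic and exact.

**Long Horizons** If $1/(1-\alpha)\ge d^{1+c}$ for a constant $c>0$, polynomially many queries require $\Theta(d)$ batches.

**Sampled Feedback & Markov Games** Suppose every policy has a linear action-value function. Theorem 2 learns the optimal one from noisy samples in $\lceil\ln(8d)/(2\ln(1/\alpha))\rceil$ batches, for any accuracy. The sample size is polynomial in $d$, the horizon and the inverse accuracy, and does not depend on the number of actions. The data are short trajectories of one arbitrary policy.

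**Realizability Of The Target Alone** Theorem 3 uses the same number of batches when only the function to be learned is linear. For control it needs a bound on the number of actions. Proposition 1 shows that without such a bound no amount of adaptivity is enough.

All our results concern queries and batches. We make no claim about computation time.

## 2 Related Works

**Lower bounds under limited adaptivity** Wang, Foster and Kakade (2021), Amortila et al. (2020) and Zanette (2021) prove hardness of offline RL with linear features. The discounted constructions hide a direction by stretching it by $1/\alpha$ in one transition. Johnson et al. (2024) repeat this along nested subspaces, and our hard instances have their form. Their subspaces come from a packing argument and lose a fixed power of the dimension per batch. Ours are random and keep almost an $\alpha^2$ fraction of it, which we show is optimal.

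**Lookahead with function approximation** The use of depth to offset least-squares amplification is due to Winnicki et al. (2021) for MDPs and Winnicki and Srikant (2023) for games. These papers do not study batches.

**Optimal designs** Lattimore et al. (2020) combine optimal designs with Monte Carlo rollouts. Counted in batches, their evaluation step already gives accuracy $\epsilon$ with $O(\log(d/\epsilon))$ batches for fixed $\alpha$. Their control algorithm repeats this for every policy iteration. Our batch counts do not depend on $\epsilon$, and control takes no more batches than evaluation.

**Linearity for all policies** Weisz et al. (2023) found that such MDPs become linear MDPs after skipping the states where actions hardly matter. Tkachuk et al. (2024) use this for offline trajectory data, by guessing the skipped states and keeping guesses with narrow confidence sets. We borrow both ideas. The result of Tkachuk et al. allows misspecification, but requires full-length trajectories and concentrability, that is, bounded density ratios between every policy and the data. Theorem 2 assumes exact linearity, but needs only feature coverage and short trajectories, and it covers games.

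**Linearity of the optimal value alone** Weisz et al. (2021) and Wang, Wang and Kakade (2021) obtain exponential lower bounds from nearly orthogonal features. Proposition 1 adapts this device to exact feedback. The change of measure in Theorem 3 goes back to Kearns et al. (1999).

## 3 Model

We consider a zero-sum Markov game with state set $\mathcal S$ and discount factor $\alpha\in(0,1)$. Put
$$h=\frac1{1-\alpha},\qquad \lambda=2\ln\frac1\alpha .$$
A *tuple* $z=(s,u,v)$ consists of a state, an action of the maximizer and an action of the minimizer. Let $Z(s)$ be the tuples at $s$, and let $Z$ be the set of all tuples. An MDP is the case where the minimizer always has one action. A tuple has mean reward $g(z)\in[-1,1]$ and transition law $P(\cdot|z)$. The state and action sets are arbitrary. To avoid measurability conditions, rewards, transitions and randomized actions have countable support.

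A policy $\pi=(\mu,\nu)$ is a pair of stationary randomized strategies, and $Q^\pi$ is its action-value function. We write $Q^*=\sup_\mu\inf_\nu Q^{\mu,\nu}$. This is the optimal action-value function in an MDP, and the equilibrium one in a game with finite action sets.

The learner knows the state and action sets, $\alpha$, and a feature map $\phi:Z\to\mathbb R^d$ with $\|\phi(z)\|_2\le1$. We may assume that the features span $\mathbb R^d$. Let $\mathcal L=\{\phi^\top\theta:\theta\in\mathbb R^d\}$. There are two problems.

- **Policy evaluation (PE).** A target policy $\pi$ satisfies $Q^\pi\in\mathcal L$. The goal is to estimate $Q^\pi$.
- **Best-policy identification (BPI).** Every policy satisfies $Q^\pi\in\mathcal L$. The goal is to estimate $Q^*$.

A learner has *accuracy* $\epsilon$ if, on every instance, its sup-norm error is at most $\epsilon$ with probability at least $2/3$. In an MDP, acting $\epsilon$-greedily on such an estimate of $Q^*$ gives a $3h\epsilon$-optimal policy. Our lower bound also holds if the learner only has to return a good policy for one given initial state.

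The learner submits $K$ batches of tuples, with at most $n$ queries in total. Each batch may depend on earlier answers and on private randomness. We consider two kinds of answer to a query $z$.

- **Exact feedback** returns $g(z)$ and $P(\cdot|z)$. In PE it also returns the target policy at each possible next state. This is the model of Zanette (2021) and Johnson et al. (2024).
- **Sampled feedback** returns a reward in $[-1,1]$ with mean $g(z)$ and a state $s'\sim P(\cdot|z)$. In PE it also returns a tuple $z'\in Z(s')$ drawn from the target policy.

Fix either problem and an accuracy $\epsilon\in[0,1)$. Let $K^*(d,n)$ be the least $K$ such that, for every $d$-dimensional feature map, some learner has accuracy $\epsilon$ with $K$ batches and $n$ queries under exact feedback.

## 4 Preliminaries

For a bounded function $Q$ on $Z$, let $Q(s,\pi)$ be its mean over $Z(s)$ under $\pi$, and let $\operatorname{val}_sQ=\sup_\mu\inf_\nu Q(s,(\mu,\nu))$. Then
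$$|\operatorname{val}_sQ-\operatorname{val}_sQ'|\le\sup_{z\in Z(s)}|Q(z)-Q'(z)|.\tag{1}$$
Write $PV(z)=\sum_{s'}P(s'|z)V(s')$ and $P_\pi Q=P[Q(\cdot,\pi)]$. The Bellman operators
$$T_\pi Q=g+\alpha P_\pi Q,\qquad TQ=g+\alpha P[\operatorname{val}Q]$$
are sup-norm $\alpha$-contractions with fixed points $Q^\pi$ and $Q^*$. Both fixed points have norm at most $h$. Let $\mathcal L_h=\{f\in\mathcal L:\|f\|_\infty\le h\}$.

We use the volume bound: a $\xi$-separated subset of the unit ball of an $m$-dimensional normed space has at most $(1+2/\xi)^m$ points. We also use two published results.

**Lemma 1** (Kiefer and Wolfowitz 1960). *Let $D$ be an $m$-dimensional space of bounded functions on $Z$, with $m\ge1$, and let $\zeta>0$. There is a distribution $\rho$ on at most $m^2$ tuples such that*
$$\|f\|_\infty^2\le(1+\zeta)\,m\,E_\rho f^2\qquad\text{for all }f\in D.\qquad\diamond$$

We call $\rho$ a *design* for $D$. The usual statement has $\zeta=0$ and a compact feature set (Lattimore and Szepesvári 2020, Theorem 21.1). Our version follows by taking the closure and moving the support points slightly.

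**Lemma 2** (Dasgupta and Gupta 2003, Lemma 2.2). *Let $L$ be the squared length of the projection of a fixed unit vector of $\mathbb R^m$ onto a uniformly random $j$-dimensional subspace, $j<m$. For $0<\beta<1$,*
$$\Pr(L\le\beta j/m)\le\exp\big(\tfrac j2(1-\beta+\ln\beta)\big).\qquad\diamond$$

### 4.1 Motivation

Let $X$ be the support of a design for $\mathcal L$ with $\zeta=1$. Suppose $Q^*\in\mathcal L$, and suppose $f\in\mathcal L$ agrees with its own $K$-step lookahead $T^Kf$ on $X$. Then
$$\|f-Q^*\|_\infty\le\sqrt{2d}\,\max_{z\in X}|T^Kf(z)-Q^*(z)|\le\alpha^K\sqrt{2d}\,\|f-Q^*\|_\infty.\tag{2}$$
So $f=Q^*$ once $\alpha^K\sqrt{2d}<1$. This is the mechanism of Winnicki and Srikant (2023), applied to an optimal design. The coefficient in (2) is at most $1/2$ at depth
$$K_0=\lceil\ln(8d)/\lambda\rceil .$$

The tree that defines $T^Kf(z)$ can be explored in $K$ batches, but it may be infinite. Each of our algorithms obtains a version of (2) from few queries.

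## 5 The Number Of Batches Under Exact Feedback

Algorithm 1 maintains the space of linear functions that the answers cannot yet distinguish from zero. It chooses a new design for that space in each batch.

> **Algorithm 1: Batched Policy Evaluation**
>
> 1. Set $D=\mathcal L$.
> 2. While $m=\dim D>0$:
>    - Choose a design for $D$, with $\zeta$ so small that $\lfloor\alpha^2(1+\zeta)m\rfloor=\lfloor\alpha^2m\rfloor$.
>    - Query its support $X$ in one batch.
>    - Replace $D$ by $\{f\in D:f=\alpha P_\pi f\text{ on }X\}$.
> 3. Return the $f\in\mathcal L$ that satisfies $f=T_\pi f$ on all queried tuples.

For BPI, we run the algorithm with an arbitrary fixed policy and return the $Q^*$ of any BPI instance consistent with the answers. To finish within a prescribed number of batches, we replace the last design by a net, as described in Appendix A.

### 5.1 Main Result

Write $\ln^+x=\max(0,\ln x)$.

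**Theorem 1.** *The following hold under exact feedback, for both PE and BPI.*

*(a) A deterministic learner finds the target function exactly with at most $d^3$ queries and at most*
$$\min\{d,\ \lambda^{-1}\ln^+(d/h)+h+1\}$$
*batches. For every $K\ge1$, a deterministic learner does so with $K$ batches and at most $d^3+(1+4h)^{\alpha^{2K-2}d}$ queries.*

*(b) No learner with $K$ batches and $n$ queries has accuracy $\epsilon<1$, even on deterministic MDPs, if*
$$\alpha^{2K+2}d\ge100\,h\ln(10n),\tag{3}$$
*or if*
$$h>2ed\quad\text{and}\quad K\left\lceil\frac{2\ln(10n)}{\ln(h/(2ed))}\right\rceil<d.\tag{4}$$

*(c) There is a constant $c_\alpha$, depending only on $\alpha$, such that for $d\ge2$ and $2d^3\le n\le e^d$,*
$$\left|K^*(d,n)-\frac{\ln(d/\ln n)}{2\ln(1/\alpha)}\right|\le c_\alpha.\qquad\diamond$$

Appendix A contains the proof.

**Remark 1** (Implications Of Theorem 1).

- For fixed $\alpha$, the number of queries needed with $K$ batches lies between $\frac1{10}\exp(c\,\alpha^{2K}d)$ and $d^3+\exp(c'\alpha^{2K}d)$, where $c,c'>0$ depend on $\alpha$. Thus each extra batch multiplies the exponent in the one-batch barrier by $\alpha^2$.
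- Let $n\ge d^3$ be polynomial in $d$, and fix $c>0$. If $2\le h\le d^{1-c}$, then $K^*=(1+o(1))\ln(d/h)/\lambda$. If $h\ge d^{1+c}$, then $K^*=\Theta(d)$.
- Johnson et al. (2024) also let a PE batch consist of whole trajectories of policies chosen by the learner. The PE bounds hold in that model too.

**Proof Idea** On a design, an orthonormal basis of the surviving space has total mean square equal to its dimension. One Bellman step bounds this total by about $\alpha^2$ times the previous dimension. Conversely, projecting onto a random subspace of relative dimension slightly below $\alpha^2$ shortens every vector in a batch by a factor $\alpha$. The environment can stretch these projections by $1/\alpha$ and stay in the unit ball, so the batch reveals nothing about the value function within that subspace.

## 6 Learning From Sampled Trajectories

Algorithm 1 computes exact ranks, so it cannot tolerate noise. For BPI with sampled feedback, we instead collect $N$ independent trajectories
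$$z_0^i,\ r_0^i,\ s_1^i,\ z_1^i,\ \dots,\ r_{K-1}^i,\ s_K^i,\ z_K^i$$
of one arbitrary policy $\pi_0$, from fixed starting tuples $z_0^i$. This takes $K$ batches.

**Assumption 1.** *For some $C$, we have $\|f\|_\infty^2\le\frac CN\sum_if(z_0^i)^2$ for all $f\in\mathcal L$, and $\alpha^K\sqrt C\le1/2$.*

We stop each trajectory at the first state where the choice of action may matter. For $S\subseteq\mathcal S$, let $\tau=\min\{t\ge1:s_t\in S\}$ and define the return
$$Y_S(Q)=\begin{cases}\sum_{t<\tau}\alpha^tr_t+\alpha^\tau\operatorname{val}_{s_\tau}Q,&\tau\le K,\\[2pt] \sum_{t<K}\alpha^tr_t+\alpha^KQ(z_K),&\tau>K.\end{cases}$$
Let $\Sigma=\frac1N\sum_i\phi(z_0^i)\phi(z_0^i)^\top$ and $\psi_i=\Sigma^{-1/2}\phi(z_0^i)$. The least-squares residual is
$$\hat F_S(Q)=\frac1N\sum_i\psi_i\big(Q(z_0^i)-Y^i_S(Q)\big).$$
The right stopping set is unknown. We search the family $\mathfrak S$ of sets
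$$S_\Theta=\{s:\phi^\top\theta\text{ is nonconstant on }Z(s)\text{ for some }\theta\in\Theta\},$$
where $\Theta$ ranges over the subspaces of $\mathbb R^d$.

> **Algorithm 2: Least Squares With Stopped Lookahead**
>
> 1. Set $\eta=\epsilon/(24h\sqrt C)$ and $\mathcal C(S)=\{Q\in\mathcal L_h:\|\hat F_S(Q)\|_2\le\eta\}$.
> 2. Find $\hat S\in\mathfrak S$ such that, for every $S\in\mathfrak S$, the set $\mathcal C(S\cap\hat S)$ has sup-norm diameter at most $\epsilon/3$ and intersects $\mathcal C(S)$.
> 3. Return any $\hat Q\in\mathcal C(\hat S)$, or $0$ if no such $\hat S$ exists.

**Theorem 2.** *Suppose $Q^\pi\in\mathcal L$ for every policy and Assumption 1 holds. There is an absolute constant $c$ such that, for $\epsilon,\delta\in(0,1)$, if*
$$N\ge\frac{c\,Ch^4}{\epsilon^2}\Big(d^2\ln(NK+1)+d\ln\frac{2Ch}{\epsilon\delta}\Big),$$
*then $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. In particular, BPI can be solved under sampled feedback with $K_0$ batches and $\tilde O(d^3h^5/\epsilon^2)$ queries.* $\diamond$

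Here $\tilde O$ hides logarithmic factors. Appendix B contains the proof.

**Remark 2** (Implications Of Theorem 2). Exact feedback can simulate sampled feedback, so Theorem 1(b) still applies. For fixed $\alpha$ and polynomially many queries, $K_0$ is therefore optimal up to an additive $O(\log\log d)$.

The theorem is also an offline result. The algorithm need not know $\pi_0$, and the only coverage requirement is on the features of the starting tuples. Replacing $\operatorname{val}_sQ$ by $Q(s,\pi)$ evaluates a known policy $\pi$, with the same proof.

## 7 Learning When Only The Target Is Linear

We now assume only that the target function is in $\mathcal L$. For PE, set $A=1$. For estimating $Q^*$, assume $|Z(s)|\le A$ at every state.

> **Algorithm 3: Lookahead Along Random Paths**
>
> **Input:** $\eta,N,M$.
>
> 1. Let $X$ be as in Section 4.1. From each tuple of $X$, generate $N$ paths $z_0,\dots,z_{K_0-1}$. At each new state, follow the target policy in PE, and otherwise choose a uniformly random tuple.
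> 2. Query each tuple on each path $M$ additional times, within its own batch. Let $\hat TQ$ at that tuple be the average of $r+\alpha Q(z')$ in PE, and of $r+\alpha\operatorname{val}_{s'}Q$ otherwise.
> 3. Over a maximal $\eta$-separated set $\mathcal Q\subseteq\mathcal L_h$, minimize the largest value of $|Q-\hat TQ|$ on these tuples. Return the minimizer.

**Theorem 3.** *With the parameters in Appendix C, Algorithm 3 has error at most $\epsilon$ with probability at least $1-\delta$ under sampled feedback. It uses $K_0$ batches and*
$$\tilde O\big((8d)^{(\ln A)/\lambda}\,d^{11/2}h^5/\epsilon^2\big)$$
*queries.* $\diamond$

**Remark 3** (Implications Of Theorem 3). The number of queries is polynomial for PE, and also for control when $A$ and $\alpha$ are fixed. The lower bound of Theorem 1(b) holds with one action per state, so for fixed $\alpha$ the leading term of $K_0$ is again optimal.

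The bound on the number of actions cannot be dropped.

**Proposition 1.** *There is a class of deterministic MDPs with $Q^*\in\mathcal L$ and $A=\lfloor e^{\alpha^2d/36}\rfloor$ actions per state on which accuracy $\epsilon<1/3$ requires at least $2A/3-1$ queries. This holds with exact feedback and any number of batches.* $\diamond$

Appendices C and D contain the proofs.

## 8 Conclusions

For a fixed discount factor, learning with $d$ realizable features and polynomially many queries takes $(\frac12+o(1))\log_{1/\alpha}d$ batches. The lookahead depth that makes least-squares extrapolation contractive is thus also the amount of adaptivity that every such learner needs.

Our bounds do not match when $h$ is close to $d$, and sampled feedback leaves an additive gap of order $\log\log d$. It also remains to make Algorithm 2 computationally efficient and tolerant of misspecified features.

## Appendix A: Proof Of Theorem 1

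**Part (a), policy evaluation.** Consider a batch with design $\rho$ that replaces $D$, of dimension $m$, by $D'$, of dimension $m'$. Let $f_1,\dots,f_{m'}$ be an $L^2(\rho)$-orthonormal basis of $D'$. For any $z$, applying Lemma 1 to $\sum_jf_j(z)f_j$ gives
$$\sum_jf_j(z)^2\le(1+\zeta)m.$$
On the support of $\rho$ we have $f_j=\alpha P_\pi f_j$. By Jensen's inequality,
$$m'=E_\rho\sum_jf_j^2=\alpha^2E_\rho\sum_j(P_\pi f_j)^2\le\alpha^2E_\rho P_\pi\sum_jf_j^2\le\alpha^2(1+\zeta)m.$$
Hence $m'\le\lfloor\alpha^2m\rfloor\le m-1$.

There are therefore at most $d$ batches, each with at most $d^2$ queries. After $\lceil\lambda^{-1}\ln^+(d/h)\rceil$ batches the dimension is at most $h$, and at most $h$ more batches follow. The difference of any two solutions in Step 3 lies in the final space $D=\{0\}$. Since $Q^\pi$ is a solution, it is the output.

To finish in $K$ batches, run $K-1$ batches as above, leaving $m\le\alpha^{2K-2}d$. The functionals $f\mapsto f(z)$ lie in the dual unit ball of $(D,\|\cdot\|_\infty)$. Query a set $X$ of tuples whose functionals form a maximal $1/(2h)$-separated subset of these. Then $|X|\le(1+4h)^m$. Every $f\in D$ that survives this batch satisfies
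$$\Big(1-\frac1{2h}\Big)\|f\|_\infty\le\max_X|f|\le\alpha\|f\|_\infty .$$
Since $\alpha=1-1/h$, this forces $f=0$.

**Part (a), best-policy identification.** Run either procedure for a fixed policy $\pi_0=(\mu_0,\nu_0)$, and let $X$ be the set of all queried tuples. For any policy $\pi=(\mu,\nu)$, define
$$\pi_t=\big((1-t)\mu_0+t\mu,\ (1-t)\nu_0+t\nu\big),\qquad 0\le t\le1.\tag{5}$$
The operator $P_{\pi_t}$ is a polynomial in $t$, and $I-\alpha P_{\pi_t}$ is invertible on bounded functions for $t\in[0,1]$. Hence its inverse, and with it $Q^{\pi_t}$, is analytic on a neighborhood of $[0,1]$.

The answers determine the linear maps
$$M_t:\mathcal L\to\mathbb R^X,\qquad M_tf=(f-\alpha P_{\pi_t}f)|_X.$$
The map $M_0$ is injective because the final $D$ is $\{0\}$. So some $d\times d$ minor of $M_t$ is a nonzero polynomial in $t$, and $M_t$ is injective for all but finitely many $t$. Since $Q^{\pi_t}\in\mathcal L$ and $M_tQ^{\pi_t}=g|_X$, the answers determine $Q^{\pi_t}$ for those $t$. Letting $t\to1$ determines $Q^\pi$. This holds for every $\pi$, so all consistent BPI instances have the same $Q^*$.

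**Part (b), choice of dimensions.** Put $\ell=\ln(10n)$ and $b=1-\alpha^2\in[1/h,2/h]$. We construct integers $d=m_0>\dots>m_K\ge1$ such that Lemma 2, with $m=m_{k-1}$ and $j=m_{k-1}-m_k$, gives
$$\Pr(L\le b)\le e^{-\ell}.\tag{6}$$
In both cases we use $\beta=bm/j$.

Under (4), take $j=\lceil2\ell/\ln(h/(2ed))\rceil$ at every step. Then $m_K\ge1$, and the bound in Lemma 2 is at most $(e\beta)^{j/2}\le(2ed/h)^{j/2}\le e^{-\ell}$.

Under (3), take $j=\lceil(\sqrt{bm}+\sqrt{2\ell})^2\rceil$. Since $\beta-1-\ln\beta\ge(1-\sqrt\beta)^2$, the bound in Lemma 2 is at most $\exp(-(\sqrt j-\sqrt{bm})^2/2)\le e^{-\ell}$. It remains to check that the dimensions stay positive.

Let $y=4\sqrt{2b\ell}/\alpha$, so that $hy\le8\sqrt{h\ell}/\alpha$. If $bm\ge2\ell$, then $j\le bm+4\sqrt{2bm\ell}$. If also $\alpha\sqrt m\ge y$, then
$$m-j\ge\alpha\sqrt m\,(\alpha\sqrt m-y)\ge(\alpha\sqrt m-y)^2 .$$
Define $x_0=\sqrt d$ and $x_k=\alpha x_{k-1}-y$. By (3), for $k\le K$,
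$$x_k\ge\alpha^k\sqrt d-hy\ge2\sqrt{h\ell}/\alpha .$$
So $m_{k-1}\ge x_{k-1}^2$ implies both conditions on $m=m_{k-1}$, and hence $m_k\ge x_k^2$. By induction, $m_K\ge x_K^2\ge1$.

**Part (b), the instance.** Let $E_0=\mathbb R^d$. For $k=1,\dots,K$, let $E_k$ be a uniformly random $m_k$-dimensional subspace of $E_{k-1}$, with orthogonal projector $\Pi_k$. Draw a uniform unit vector $w\in E_K$ and an independent uniform sign $\sigma$.

Let $\mathbb B$ be the Euclidean unit ball. For $x\in\mathbb B$, let $\kappa(x)$ be the least $k\in\{1,\dots,K\}$ with $\|\Pi_kx\|_2\le\alpha$. Set
$$p(x)=\begin{cases}\Pi_{\kappa(x)}x/\alpha,&\text{if }\kappa(x)\text{ exists},\\0,&\text{otherwise.}\end{cases}$$
The states are an initial state $\bar s$ and the points of $\mathbb B$. At $\bar s$ the action set is $\mathbb B$. At a state $x\in\mathbb B$ the only action is $x$. Action $x$ has feature $x$, leads to the state $p(x)$, and pays
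$$\sigma w^\top(x-\alpha p(x)).$$
This reward is $0$ when $\kappa(x)$ exists, because $w\in E_{\kappa(x)}$. Otherwise it is $\sigma w^\top x\in[-1,1]$. The bounded function $\sigma w^\top x$ solves the Bellman equation of every policy. It therefore equals every $Q^\pi$ and $Q^*$, so the instance is valid for both problems.

**Part (b), indistinguishability.** Fix the learner's private randomness. Let $G_k$ be the event that, for every $i\le k$, all actions $x$ queried in batch $i$ satisfy $\|\Pi_ix\|_2\le\alpha$. Such a query has $\kappa(x)\le i$, so its reward is zero and its successor is determined by $E_1,\dots,E_i$.

By induction, the event $G_{k-1}$ is determined by $E_1,\dots,E_{k-1}$. On that event, so are the queries of batch $k$. Condition on these subspaces, and let $x$ be such a query with $\Pi_{k-1}x\ne0$. Then
$$\|\Pi_kx\|_2^2=(1-L)\|\Pi_{k-1}x\|_2^2\le1-L,$$
where $L$ is distributed as in Lemma 2. By (6), $\|\Pi_kx\|_2>\alpha$ has probability at most $e^{-\ell}$. Summing over all queries gives $\Pr(G_K^c)\le ne^{-\ell}=1/10$.

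The event $G_K$ does not depend on $\sigma$, and on this event neither does the output. Action $w$ has value $\sigma$, so any estimate has error at least $1$ for one of the two signs. Likewise, any policy has value at most $0$ at $\bar s$ for one of the signs, while the optimal value is $1$. The average success probability is thus at most $1/10+1/2<2/3$, and the learner fails on some instance.

Two variants follow from the same argument.

- Deleting $\bar s$ gives the estimation bound with one action per state.
- For trajectory queries in PE, allow all actions of $\mathbb B$ at every state, and let action $x$ lead to state $x$. Keep the rewards, and let the target policy play $p(x)$ at state $x$. Its action-value function is again $\sigma w^\top x$. The dynamics are now known, so a trajectory of the learner's own policy is just a list of ordinary queries. The upper bound holds in this model because a tuple is a trajectory of length one.

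**Part (c).** For $2d^3\le n\le e^d$, parts (a) and (b) give
$$\frac1\lambda\ln\frac{d}{100h\ln(10n)}-1\ <\ K^*(d,n)\ \le\ \frac1\lambda\ln\frac{d\ln(1+4h)}{\ln(n/2)}+2 .$$
Both $\ln(10n)$ and $\ln(n/2)$ are within a factor $2$ of $\ln n$. $\square$

## Appendix B: Proof Of Theorem 2

Let $\mathcal W\subseteq\mathcal L$ be the span of all the functions $Q^\pi$. As a finite-dimensional space of functions, it is closed under pointwise limits. Let $S_+$ be the set of states $s$ at which some function in $\mathcal W$ is nonconstant on $Z(s)$. Then $S_+\in\mathfrak S$.

For $S\subseteq\mathcal S$, let $Q_S$ be the unique bounded solution of
$$Q=g+\alpha P\big[1_S\operatorname{val}Q+1_{S^c}\,Q(\cdot,\pi_0)\big].\tag{7}$$
It has norm at most $h$. Write $E_z$ for expectation over an infinite trajectory of $\pi_0$ started at $z$, and set $\alpha^\infty=0$. The first lemma is an exact, discounted version of the structure found by Weisz et al. (2023).

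**Lemma 3.** *(i) For every $S$, we have $Q_S\in\mathcal W$ and $Q_S=Q_{S\cap S_+}$. In particular, $Q^*=Q_{S_+}$.*

*(ii) If $S\subseteq S_+$ and $f:S\to\mathbb R$ is bounded, then $u(z)=E_z[\alpha^\tau f(s_\tau)]$ belongs to $\mathcal W$.* $\diamond$

*Proof.* (i) Given $\xi>0$, choose a policy $\pi$ that equals $\pi_0$ outside $S$ and satisfies $|Q_S(s,\pi)-\operatorname{val}_sQ_S|\le\xi$ on $S$. Then $\|T_\pi Q_S-Q_S\|_\infty\le\xi$, so $\|Q^\pi-Q_S\|_\infty\le h\xi$. Hence $Q_S\in\mathcal W$.

It follows that $Q_S$ is constant on $Z(s)$ for $s\notin S_+$. At those states $\operatorname{val}_sQ_S=Q_S(s,\pi_0)$, so $Q_S$ also solves (7) for $S\cap S_+$. Taking $S=\mathcal S$ gives $Q^*=Q_{S_+}$.

(ii) For a bounded function $q$ on states, put $R^\pi q=(I-\alpha P_\pi)^{-1}\alpha Pq$. We first show that $R^{\pi_0}1_s\in\mathcal W$ for each $s\in S_+$.

Some $Q^\pi$ takes different values at two tuples of $Z(s)$. By analyticity along the path (5), the same holds for $Q^{\pi_t}$ for all but finitely many $t$. For such a $t$, choose $z\in Z(s)$ with $Q^{\pi_t}(z)\ne Q^{\pi_t}(s,\pi_t)$. Let $\pi'$ play $z$ at $s$ and follow $\pi_t$ elsewhere. Subtracting the two Bellman equations gives
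$$Q^{\pi'}-Q^{\pi_t}=a\,R^{\pi_t}1_s,\qquad a=Q^{\pi'}(z)-Q^{\pi'}(s,\pi_t).$$
If $a=0$, then $Q^{\pi'}=Q^{\pi_t}$, and the choice of $z$ gives $a\neq0$, a contradiction. Thus $R^{\pi_t}1_s\in\mathcal W$. Letting $t\to0$ gives $R^{\pi_0}1_s\in\mathcal W$.

If $q$ is bounded and supported on $S_+$, then $R^{\pi_0}q=\sum_sq(s)R^{\pi_0}1_s$, with absolute convergence at each tuple. Hence $R^{\pi_0}q\in\mathcal W$. Finally, conditioning on the first step gives
$$u=\alpha P[u(\cdot,\pi_0)+q],\qquad q=1_S\,(f-u(\cdot,\pi_0)).$$
So $u=R^{\pi_0}q\in\mathcal W$. $\square$

Let $F_S=E\hat F_S$. Unrolling (7) up to time $\min(\tau,K)$ gives $E_zY_S(Q_S)=Q_S(z)$. Thus
$$F_S(Q_S)=0\quad\text{for every }S.\tag{8}$$
Since $\frac1N\sum_i\psi_i\psi_i^\top=I$, the Cauchy–Schwarz inequality gives, for all real $x_i$,
$$\Big\|\frac1N\sum_i\psi_ix_i\Big\|_2\le\max_i|x_i|.\tag{9}$$
The next lemma is the counterpart of (2).

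**Lemma 4.** *If $S\subseteq S_+$ and $Q\in\mathcal L$, then $\|Q-Q_S\|_\infty\le2h\sqrt C\,\|F_S(Q)\|_2$.* $\diamond$

*Proof.* Put $\Delta=Q-Q_S$ and $f(s)=\operatorname{val}_sQ-\operatorname{val}_sQ_S$. Define $u$ as in Lemma 3, and let $e=\Delta-u$. By that lemma, $e\in\mathcal L$. By (1) and $\tau\ge1$, we have $\|u\|_\infty\le\alpha\|\Delta\|_\infty$. Hence $\|\Delta\|_\infty\le h\|e\|_\infty$.

The identity $E_zY_S(Q_S)=Q_S(z)$ and the Markov property give, respectively,
$$Q(z)-E_zY_S(Q)=\Delta(z)-E_z[\alpha^\tau f(s_\tau);\tau\le K]-\alpha^KE_z[\Delta(z_K);\tau>K],$$
$$u(z)=E_z[\alpha^\tau f(s_\tau);\tau\le K]+\alpha^KE_z[u(z_K);\tau>K].$$
Combining them,
$$Q(z)-E_zY_S(Q)=e(z)-\alpha^KE_z[e(z_K);\tau>K].$$
Write $e=\phi^\top\Sigma^{-1/2}\theta$. Then $\frac1N\sum_i\psi_ie(z_0^i)=\theta$, so (9) gives $\|\theta\|_2\le\|F_S(Q)\|_2+\alpha^K\|e\|_\infty$. By Assumption 1,
$$\|e\|_\infty\le\sqrt C\,\|\theta\|_2\le\sqrt C\,\|F_S(Q)\|_2+\tfrac12\|e\|_\infty .$$
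Rearranging proves the lemma. $\square$

**Lemma 5.** *With probability at least $1-\delta$, we have $\|\hat F_S(Q)-F_S(Q)\|_2\le\eta$ for every $Q\in\mathcal L_h$ and every intersection $S$ of two members of $\mathfrak S$.* $\diamond$

*Proof.* Let $\Pi_s$ be the orthogonal projector onto the span of $\{\phi(z)-\phi(z'):z,z'\in Z(s)\}$, and let $\Pi_\Theta$ be the one onto $\Theta$. Then $s\in S_\Theta$ exactly when $\operatorname{tr}(\Pi_\Theta\Pi_s)>0$. This is a homogeneous halfspace condition in $d^2$ dimensions. By Sauer's lemma, the pairwise intersections induce at most $(NK+1)^{2d^2}$ patterns on the $NK$ observed states.

Let $\mathcal Q\subseteq\mathcal L_h$ be an $\eta/8$-net of size at most $(1+16h/\eta)^d$. By (1) and (9), both $\hat F_S$ and $F_S$ are $2$-Lipschitz in $Q$. It therefore suffices to show $W\le\eta/2$, where $W$ is the supremum of the deviation over all $S$ and all $Q\in\mathcal Q$.

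Take a $1/2$-net of the unit sphere with at most $5^d$ points $x$. Replacing the Euclidean norm by the largest inner product with these points loses a factor of at most $2$. Given the data, the vectors
$$\Big(x^\top\psi_i\,\big(Q(z_0^i)-Y_S^i(Q)\big)\Big)_{i\le N}$$
have norm at most $2h\sqrt N$, and there are at most $J=(NK+1)^{2d^2}|\mathcal Q|\,5^d$ of them. Symmetrization and the sub-Gaussian maximal inequality (Boucheron et al. 2013) give
$$EW\le8h\sqrt{2\ln J/N}.$$
Changing trajectory $i$ changes $W$ by at most $4h\|\psi_i\|_2/N$, and $\sum_i\|\psi_i\|_2^2=Nd$. By the bounded differences inequality, with probability at least $1-\delta$,
$$W\le EW+h\sqrt{8d\ln(1/\delta)/N}.$$
The assumed bound on $N$ makes this at most $\eta/2$. $\square$

We now prove the theorem on the event of Lemma 5. By (8) and Lemma 3, $Q_S\in\mathcal C(S)$ for every set $S$ that the algorithm considers. If $S\subseteq S_+$, then Lemma 4 puts every member of $\mathcal C(S)$ within $4h\sqrt C\eta=\epsilon/6$ of $Q_S$. In that case $\mathcal C(S)$ has diameter at most $\epsilon/3$.

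The set $S_+$ passes the test in Step 2. Indeed, $S\cap S_+\subseteq S_+$, and the function $Q_S=Q_{S\cap S_+}$ lies in both $\mathcal C(S)$ and $\mathcal C(S\cap S_+)$.

Now let $\hat S$ be any set that passes. The test with $S=\hat S$ gives $\|\hat Q-Q_{\hat S}\|_\infty\le\epsilon/3$. The test with $S=S_+$ shows that $\mathcal C(S_+\cap\hat S)$ intersects $\mathcal C(S_+)$. The first of these sets contains $Q_{S_+\cap\hat S}=Q_{\hat S}$, the second contains $Q^*$, and both have diameter at most $\epsilon/3$. Hence $\|\hat Q-Q^*\|_\infty\le\epsilon$.

For the last claim, take a design $\rho$ for $\mathcal L$ with $\zeta=1/2$. Start $\lceil N'\rho(z)\rceil$ trajectories from each $z$, where $N'\ge3d^2$. Then $N'\le N\le4N'/3$, so the empirical starting distribution dominates $\frac34\rho$. Assumption 1 holds with $C=2d$ and $K=K_0$. Since $K_0\le h\ln(8d)+1$, the number of queries is $NK_0=\tilde O(d^3h^5/\epsilon^2)$. $\square$

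## Appendix C: Proof Of Theorem 3

In PE, read $T_\pi$ for $T$ and $Q^\pi$ for $Q^*$ throughout. Put $K=K_0$ and
$$\eta=\frac{\epsilon}{16h\sqrt{2d}},\qquad \xi=\frac1{4A^{K-1}\sqrt{2d}},$$
$$N=\Big\lceil\frac1\xi\ln\frac{2d^2|\mathcal Q|}\delta\Big\rceil,\qquad M=\Big\lceil\frac{2h^2}{\eta^2}\ln\frac{4d^2NK|\mathcal Q|}\delta\Big\rceil .$$
We have $|\mathcal Q|\le(1+2h/\eta)^d$ and $A^{K-1}\le(8d)^{(\ln A)/\lambda}$. The algorithm makes at most $d^2NK(M+1)$ queries, which gives the stated count.

Call $z$ *bad for $Q$* if $|Q(z)-TQ(z)|>4\eta$. Each of the following events has probability at least $1-\delta/2$.

1. For every $Q\in\mathcal Q$, we have $|\hat TQ-TQ|\le\eta$ at every tuple on every path. This follows from Hoeffding's inequality, since the sampled backups lie in $[-h,h]$.
2. For every $Q\in\mathcal Q$ and $z\in X$, if a random path from $z$ contains a bad tuple for $Q$ with probability above $\xi$, then one of the $N$ paths from $z$ does. Each pair $(Q,z)$ fails with probability at most $e^{-N\xi}$.

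Assume both events. Some member of $\mathcal Q$ is within $\eta$ of $Q^*$. Its Bellman residual is at most $2\eta$, and its empirical residual is at most $3\eta$. So no sampled tuple is bad for the output $\hat Q$. By the second event, a random path from any $z\in X$ contains a bad tuple for $\hat Q$ with probability at most $\xi$.

Let $\Delta=\hat Q-Q^*$. Consider an auxiliary path that at each new state picks a tuple maximizing $|\Delta|$, or follows the target policy in PE. Any sequence $z_0,\dots,z_{K-1}$ is at most $A^{K-1}$ times as likely under this rule as under the sampling rule. By (1), every tuple $z_t$ that is not bad for $\hat Q$ satisfies
$$|\Delta(z_t)|\le4\eta+\alpha E\big[\,|\Delta(z_{t+1})|\ \big|\ z_t\big].$$
Iterate this until the first bad tuple or time $K$. For every $z\in X$, we obtain
$$|\Delta(z)|\le4\eta h+(A^{K-1}\xi+\alpha^K)\|\Delta\|_\infty .$$
Since $\Delta\in\mathcal L$, Lemma 1 gives
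$$\|\Delta\|_\infty\le4\eta h\sqrt{2d}+\big(\tfrac14+\tfrac12\big)\|\Delta\|_\infty .$$
Hence $\|\Delta\|_\infty\le\epsilon$. $\square$

## Appendix D: Proof Of Proposition 1

There are unit vectors $w_1,\dots,w_A\in\mathbb R^d$ with $|w_i^\top w_j|\le\alpha/3$ for $i\ne j$. Indeed, independent normalized sign vectors violate this with probability at most $A(A-1)e^{-\alpha^2d/18}<1$.

The states are the vectors $c\in[1/3,1]^A$, and the actions are $1,\dots,A$. Set $\phi(c,i)=c_iw_i$. Action $i$ leads from $c$ to the state $c'$ given by
$$c'_i=\tfrac23,\qquad c'_k=\tfrac23+c_i\,w_i^\top w_k/\alpha\quad(k\ne i).$$
In instance $j$, action $i\ne j$ pays $-2\alpha/3$, and action $j$ pays $c_j-2\alpha/3$. All rewards lie in $[-1,1]$.

Let $Q=\phi^\top w_j$. Then $\max_iQ(c,i)=c_j$, because $c_j\ge1/3>\alpha/3$. Substitution shows that $Q(c,i)=g(c,i)+\alpha c'_j$ for every $i$. Hence $Q^*=Q\in\mathcal L$.

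The transitions do not depend on $j$, so a query $(c,i)$ reveals only whether $i=j$. At the all-ones state, action $j$ has value $1$ and every other action has value at most $1/3$. An estimate with error below $1/3$ therefore identifies $j$. For uniformly random $j$, a learner with $n$ queries does this with probability at most $(n+1)/A$. Thus $n\ge2A/3-1$. $\square$
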